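# Optimal Topological Conditions for Opt-In Privacy in Event-Triggered Quantized Average Consensus over Anonymous Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact quantized averaging in which any node may adopt a privacy strategy while the others run the unmodified event-triggered mass summation algorithm. Nodes are anonymous and synchronous. They know their own out-degrees, but neither their in-degrees nor any global parameter. We determine what any such strategy can hide from curious nodes, in the worst case over networks with a given subgraph of private nodes. If a node addresses one out-neighbor per step, then for every strategy there is a network in which the curious nodes recover, with probability as close to one as desired, the sum of the initial states over each *strongly* connected component of that subgraph. We give a matching strategy, which reaches the exact average in finite time almost surely and hides everything else up to arbitrarily small statistical error. The limit improves to *weakly* connected components exactly when nodes may address a constant fraction of their out-neighbors per step. Finally, an example with 16 nodes shows that the event-based offset algorithm of Rikos, Charalambous, Johansson and Hadjicostis, with the parameter range of their simulations, can disclose a node that lies on a directed cycle of private nodes.

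## I. Introduction

In quantized average consensus, the nodes of a digraph exchange integer messages in order to compute the average of their initial states. The mass summation algorithm [2] does this exactly and in finite time, but the first message of each node is its initial state.

Rikos, Charalambous, Johansson and Hadjicostis [1] added privacy to this algorithm. Their first algorithm has two attractive properties. It is *opt-in*: a node may adopt it while other nodes run the original algorithm. It is also *single-port*: a node addresses at most one out-neighbor per step. According to [1, Proposition 1(a)], a private node is protected whenever it has a private in-neighbor or out-neighbor. Their second algorithm gives up the single-port property and obtains a better condition. We ask what the best possible condition is, over all strategies.

When every node takes part in the privacy mechanism, the known conditions do not depend on the direction of edges. On undirected graphs, random edge masks reveal only the sums over connected components of the non-curious nodes [3]; see also [4]. On digraphs, one non-curious neighbor in either direction prevents identification of a state [5]. The algorithm of [6] sends substates to one out-neighbor at a time, but all nodes follow it and know the maximum out-degree.

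The closest earlier observation is due to Nylöf, Rikos, Gracy and Johansson [7, Theorem 5]. Their condition requires two private neighbors to exchange a message while both are still injecting offsets. It concerns one execution of one algorithm, and leaves open whether some strategy can always arrange such an exchange.

The contributions of this paper are:

- i) a lower bound for all opt-in strategies on anonymous digraphs, with arbitrary memory, randomness and message length (Theorem 2);
- ii) strategies that attain it, up to arbitrarily small statistical error, under every limit on the number of transmissions per step (Theorems 3 and 4, Proposition 1);
- iii) an explicit attack on the first algorithm of [1] when the number of offset adding steps is bounded (Proposition 2).

### A. Strong and weak components

A node that does not know its in-degree cannot wait forever for a private in-neighbor, since there may be none. A single-port in-neighbor of large out-degree, however, may take arbitrarily long to reach it. Meanwhile the network can converge to the average of a *smaller* network. Our lower bound produces a sequence of such premature averages and takes their differences. Making a large anonymous network imitate a small one is a classical idea [8], [9]. Here the imitation must be performed by nodes that only run mass summation.

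The matching strategy must prevent premature convergence along directed cycles of unknown length. It combines edge masks [3], [4], a withheld part of the state as in [10], and a randomized test related to credit recovery in termination detection [11]. The test is carried by the masses of the unmodified nodes.

### B. Application: Partial upgrades in smart grids

In the power request application of [1], households may upgrade their devices one at a time. Suppose that the devices are anonymous and single-port, and that nothing is assumed about the rest of the network. Then a household can be protected exactly when it lies on a directed cycle of upgraded, non-curious households. A two-way link to one such household suffices. A single one-way link does not.

### C. Organization of the paper

Sections II and III give the model and the main result. Section IV presents the lower bound, Section V the matching strategies, and Section VI the example. Section VII concludes. The longer proofs are in the appendices.

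## II. Notation and Preliminaries

### A. Notation

For integer pairs, $(y,z)\succeq(y',z')$ means that $z>z'$, or that $z=z'$ and $y\ge y'$. This total order is preserved by addition. We write $0$ for $(0,0)$ and call $y$ the *numerator* of $(y,z)$. Residues modulo $Q$ are taken in $\{0,\dots,Q-1\}$, and $d_{\rm TV}$ denotes total variation distance.

### B. Graph Theory

A *network* is a strongly connected digraph on a set $\mathcal V$ of $n\ge2$ nodes, without loops or parallel edges. Node $v_j$ has out-degree $\mathcal D_j^+$, and its outgoing edges, or *ports*, are numbered $0,\dots,\mathcal D_j^+-1$. The numbering is arbitrary and is part of the network. The notation $v:(w_0,w_1,\dots)$ lists the out-neighbors of $v$ in port order.

The *strong components* of a digraph are its maximal strongly connected node sets. Its *weak components* are its connected components when directions are ignored.

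### C. Quantized Averaging via Deterministic Mass Summation

Each time step $k=0,1,\dots$ consists of transmission followed by reception. Node $v_j$ holds a *mass* $\mu_j\in\mathbb Z^2$ and a *threshold* $\theta_j=(y_j^s,z_j^s)$, called the state variables in [1]. Its estimate is $q_j^s=y_j^s/z_j^s$. The *nominal rule* [1], [2] is:

1. If $\mu_j\succeq\theta_j$, set $\theta_j=\mu_j$, transmit $\mu_j$ on the next port in the cyclic order $0,1,\dots$, and set $\mu_j=0$.
2. Add all received pairs to $\mu_j$.

A *nominal node* starts with $\mu_j=\theta_j=(y_j[0],1)$, where $y_j[0]\in\mathbb Z$ is its initial state, and always follows this rule.

A configuration is *regular* if all masses are $\succeq0$, all thresholds are $\succ0$, and the largest mass is $\succeq$ every threshold. Regularity is preserved when a pair $\succeq0$ is added to a mass. It is also preserved when any set of nodes applies item 1 and the recipients apply item 2, because the largest mass cannot decrease and each new threshold is a transmitted mass.

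We need the leading mass argument of [2] for arbitrary regular configurations.

**Lemma 1.** *Suppose all nodes follow the nominal rule from a regular configuration with total mass $\Sigma$.*

*(a) There is $\alpha\in\{1,\dots,n\}$ such that all thresholds equal $\Sigma/\alpha$ from some step on.*

*(b) If the numerator of $\Sigma$ is coprime to $n!$, then after $\tau=2n(n^n+n)$ steps all thresholds are, and remain, equal to $\Sigma$.*

*Proof.* See Appendix A. ∎

## III. Problem Formulation

**Definition 1.** A *strategy* is a randomized rule that determines the transmissions and the estimate of a node from its initial state, its out-degree, the time, and the messages received so far. Messages are integer pairs. Out-neighbors are known only by port number. A node may tell its incoming edges apart, but learns of one only when a message arrives on it.

**Definition 2.** A strategy is *compatible* if the following holds in every network and for all integer initial states. Whichever nodes follow the strategy, the others being nominal, almost surely every estimate equals $\overline y=\frac1n\sum_jy_j[0]$ from some step on.

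Given a function $\beta$ from positive integers to positive integers, a strategy is *$\beta$-limited* if a node of out-degree $d$ uses at most $\beta(d)$ ports per step. It is *single-port* if this holds with $\beta\equiv1$.

As in [1], the nodes are partitioned into three sets. The private nodes $\mathcal V_p$ follow the strategy, the neutral nodes $\mathcal V_n$ are nominal, and the curious nodes $\mathcal V_c$ may do either. Curious nodes know the network and the strategy, and they collude without interfering. Their *view* consists of their initial states, their random choices, and all messages on their incident edges.

The *private graph* $H$ is the subgraph induced by $\mathcal V_p$, and $p=|\mathcal V_p|$. For $y,y'\in\mathbb Z^{\mathcal V_p}$, let
$$
\Lambda_{\beta,H}(y,y')=\inf\ \sup\ d_{\rm TV}\big(\mathrm{View}(y),\mathrm{View}(y')\big).
$$
The infimum is over compatible $\beta$-limited strategies. The supremum is over networks and partitions with private graph $H$, and over the initial states outside $\mathcal V_p$, which are the same in both executions. Finally, put
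$$
\gamma=\inf_{d\ge1}\beta(d)/d .
$$
The *blocks* of $H$ are its strong components if $\gamma=0$, and its weak components if $\gamma>0$.

**Theorem 1.** *If $y$ and $y'$ have the same sum over every block of $H$, then $\Lambda_{\beta,H}(y,y')=0$. Otherwise $\Lambda_{\beta,H}(y,y')=1$.*

*Proof.* The first claim follows from Theorems 3 and 4 and Proposition 1 by letting $M\to\infty$. For the second, apply Theorem 2 with $R\ge\max(\|y\|_\infty,\|y'\|_\infty)$. The two views are then at distance at least $1-2\varepsilon$. ∎

Thus a node can be protected exactly when its block contains another node. For single-port strategies, this means that it lies on a directed cycle of $H$.

**Remark 1.** Propositions 1(b) and 2 of [1] hide a private state behind the state of a neutral neighbor. The former needs a favorable port numbering. The latter needs neutral nodes to absorb offsets before their first transmission. Neither is guaranteed in our setting, so Theorem 1 does not contradict them.

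## IV. Lower Bound for Compatible Strategies

**Theorem 2.** *Fix a compatible $\beta$-limited strategy, a digraph $H$ with $r$ blocks, an integer $R\ge1$, and $\varepsilon>0$. There is a network with private graph $H$ such that:*

*(a) there are $2r$ curious nodes, all nominal with initial state $R$, and none is adjacent to a private node;*

*(b) for all initial states in $\{-R,\dots,R\}$ of the private and neutral nodes, the curious nodes compute the exact sums over all blocks with probability at least $1-\varepsilon$.*

*Proof.* See Appendix B. ∎

The curious nodes need no prior knowledge of the neutral states. If $H$ is acyclic and the strategy is single-port, they recover every private state, although no private node has a curious neighbor.

**Remark 2.** Let $H$ be one directed edge, and let the strategy be single-port. The proof starts from a fixed network of 13 nodes. Suppose that, for all states in the given range, the strategy converges there within $T$ steps with probability at least $1-\varepsilon/4$. The attacking network then has $O(R^2T/\varepsilon)$ nodes. To resist the attack on all networks of up to $\bar n$ nodes, a strategy must therefore take $\Omega(\varepsilon\bar n/R^2)$ steps on a network of constant size.

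## V. Delayed-Commitment Privacy-Preserving Strategy

### A. Initialization for Quantized Privacy-Preserving Strategy

A node must eventually contribute $(y_j[0],1)$ to the total mass. Adding a negative pair may block the largest mass forever, so we add only pairs $\succeq0$. The key observation is that $(\omega,1)\succ0$ for *every* integer $\omega$. A node that withholds its unit of $z$ can therefore send arbitrarily many pairs $(u,0)$ with $u\ge0$, and cancel them all when it releases that unit.

We call this release a *commitment*, and the balance $\omega_j$ the *reserve*. A node that follows the strategy is *waiting* until it commits. Its estimate is arbitrary while $z_j^s=0$.

### B. Algorithm Description

Fix an integer $M\ge2$ and let $Q_s=M\,(s+1)!$. Time is divided into frames $s=1,2,\dots$. Frame $s$ consists of one masking step, $s$ checking steps, and $s$ summation steps. Nominal nodes are unaware of the frames. All random choices below are independent.

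---

**Algorithm A: Quantized Average Consensus with Delayed Commitment**

**Initialization:** Node $v_j$ sets $\mu_j=\theta_j=(1,0)$ and $\omega_j=y_j[0]-1$.

**Iteration:** In frame $s$, a waiting node is *ready* if $s\ge\mathcal D_j^+$. Each waiting node does the following.

1. *Masking step.* If $s\le\mathcal D_j^+$, it sends $(u,0)$ on port $s-1$. The *mask* $u$ is uniform on $\{0,\dots,M-1\}$.
2. *Checking steps.* If ready, it sends a pair $(c,0)$ on each port, one port per step. Each *check value* $c$ is uniform on $\{0,\dots,Q_s-1\}$.

   During items 1 and 2 it makes no other transmission. It subtracts the numerators it sends from $\omega_j$, and adds the numerators of received pairs with $z=0$ to $\omega_j$. It adds received pairs with $z\ge1$ to $\mu_j$.
3. *Release.* If ready, it becomes a *tester* for this frame with probability $1/2$. A tester draws $\rho_j$ uniformly from $\{0,\dots,Q_s-1\}$. Any other ready node sets $\rho_j=0$. Each ready node computes
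$$
w_j=(\rho_j+c_j^{\rm in}-c_j^{\rm out})\bmod Q_s, \tag{1}
$$
   where $c_j^{\rm in}$ and $c_j^{\rm out}$ are the totals of the check values received and sent in this frame. It subtracts $w_j$ from $\omega_j$ and adds $(w_j,0)$ to $\mu_j$.
4. *Summation steps.* It follows the nominal rule. Only these transmissions advance its cyclic port order.
5. *Test.* Let $\Delta_j$ be the change of $y_j^s$ during the frame. If it is a tester and $\Delta_j\equiv\rho_j\pmod{Q_s}$, it *commits*: it adds $(\omega_j,1)$ to $\mu_j$ and follows the nominal rule at all later steps.

---

A tester splits a secret $\rho_j$ between its ports and its own mass, and commits if mass summation returns that secret. A waiting node that is not ready keeps the check values it receives. If such a node can be reached from the tester through waiting nodes, the secret returns only by chance.

### C. Convergence Analysis

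**Theorem 3.** *Algorithm A is single-port and compatible.*

*Proof.* See Appendix C. ∎

### D. Topological conditions for privacy preservation

For a strong component $K$ of $H$, let $D_K=\max_{v_j\in K}\mathcal D_j^+$, with out-degrees taken in the whole network. We say that $K$ *commits early* if one of its nodes commits at the end of a frame $s<D_K$.

**Lemma 2.** *In every network and for all initial states, $K$ commits early with probability at most $|K|/M$.*

*Proof.* Fix $s<D_K$ and $v_j\in K$. Condition on a history before frame $s$ in which all nodes of $K$ are waiting, and on $v_j$ being a tester in frame $s$.

Some node of $K$ is not ready. Take a shortest directed path in $K$ from $v_j$ to such a node. All nodes on the path except the last are ready. For a residue $t$, add $t$ modulo $Q_s$ to $\rho_j$ and to the check value on every edge of the path. This transformation preserves the distribution of the random choices of the frame.

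By (1), the release of $v_j$ is unchanged, since $\rho_j$ and $c_j^{\rm out}$ both shift by $t$. The releases of the interior nodes are unchanged, since their incoming and outgoing totals both shift by $t$. The last node makes no release. Reserves may change, but they affect nothing before the tests are made.

Hence $\Delta_j$ stays fixed while $\rho_j$ runs through all residues, and $v_j$ commits with conditional probability $1/Q_s$. Summing over the node and the frame of a first commitment in $K$ gives at most
$$
|K|\sum_{s\ge1}\frac1{Q_s}=\frac{(e-2)|K|}{M}\le\frac{|K|}{M}.\qquad∎
$$

**Theorem 4.** *Consider Algorithm A in any network. Let $y,y'\in\mathbb Z^{\mathcal V_p}$ have equal sums over every strong component of $H$. Then, even if all nodes outside $\mathcal V_p$ are curious,*
$$
d_{\rm TV}\big(\mathrm{View}(y),\mathrm{View}(y')\big)\le\frac{p\,(1+\|y-y'\|_1)}{M}.
$$

*Proof.* See Appendix D. ∎

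When $\gamma>0$, no test is needed.

**Proposition 1.** *Let $\gamma>0$ and $M\ge2$. There is a compatible $\beta$-limited strategy for which, in every network, the two views are at distance at most $p\|y-y'\|_1/M$ whenever $y$ and $y'$ have equal sums over every weak component of $H$.*

*Proof.* See Appendix D. ∎

## VI. Illustrative Example

The networks of Theorem 2 have large out-degrees. Against the first algorithm of [1], out-degree three suffices, and even a private cycle does not guarantee protection.

In that algorithm, a private node chooses a number $L_j\ge\mathcal D_j^+$ and offsets $u_j[0],\dots,u_j[L_j]\ge0$. It follows the nominal rule with initial numerator $\widetilde y_j=y_j[0]-\sum_lu_j[l]$, with one change. At its $t$-th triggering after step 0, for $t\le L_j+1$, it adds $u_j[t-1]$ to the numerator before updating its threshold and transmitting.

**Proposition 2.** *For each even $k\ge2$ there is a network with $3k+4$ nodes and out-degrees at most three, whose private graph is a directed cycle, with the following property. Suppose the private nodes run the first algorithm of [1] with all $L_j\le(3^k-1)/2$. Then, for suitable fixed initial states of their own, the curious nodes compute the initial state of one private node exactly, whatever the private states and offsets are.*

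*Proof.* See Appendix E. ∎

The simulations of [1] use $L_j\in[20,40]$. Taking $k=4$ gives a network of 16 nodes, ten of them private, that defeats every choice in this range. Hence [1, Proposition 1(a)] fails once a bound on the $L_j$ is public. If no bound is public, the curious nodes cannot certify their answer, but it is still correct whenever the bound holds.

**Remark 3.** The example uses the known fact that cyclic switches can form a counter; see, e.g., [12]. One of its nodes receives nothing for more than $3^k/2$ steps, even if all offsets are zero. The convergence bound $nm^2$ quoted in [1], where $m$ is the number of edges, therefore cannot hold on all digraphs. We have not used that bound.

## VII. Conclusions and Future Directions

For anonymous nodes that must work alongside unmodified mass summation, we have determined the optimal worst-case privacy under every limit on transmissions per step. The sums over weak components of the private graph are the limit if a constant fraction of the ports can be used per step. Otherwise the limit is the sums over strong components.

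Algorithm A establishes tightness and is not meant to be efficient. It converges only almost surely, its messages grow with the frame index, and our analysis gives no polynomial time bound. It remains open whether the same privacy is achievable with a running time comparable to that of the nominal algorithm.

## Appendix A: Proof of Lemma 1

A *merge* is a step in which two nonzero masses are added. The number of nonzero masses never increases, so there are at most $n-1$ merges.

Let $W=n^n+n$ and consider $2W$ consecutive steps without a merge. During these steps masses keep their values. Let $\lambda$ be the largest value. By regularity, every mass of value $\lambda$ is transmitted at every step. A node that has sent one has threshold $\lambda$, and afterwards sends only masses of value $\lambda$.

In the first $n^n$ steps, some node sends at least $n^{n-1}$ masses of value $\lambda$. These are consecutive transmissions of that node, so each of its fewer than $n$ out-neighbors receives at least $n^{n-2}$ of them, and forwards each one a step later. By induction, a node at distance $t\le n-1$ from it sends at least $n^{n-1-t}$ such masses within $n^n+t$ steps. After $W$ steps, all thresholds therefore equal $\lambda$.

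A smaller nonzero mass could no longer move. By the same argument, its holder would receive a mass of value $\lambda$ during the next $W$ steps, causing a merge. Hence all nonzero masses equal $\lambda$, and $\Sigma=\alpha\lambda$ with $1\le\alpha\le n$.

Applying this after the last merge proves (a). For (b), split the first $\tau$ steps into $n$ intervals of length $2W$. One of them has no merge. Its value of $\alpha$ divides both $n!$ and the numerator of $\Sigma$, so $\alpha=1$. There is then a single mass $\Sigma$, all thresholds equal $\Sigma$, and this persists. ∎

## Appendix B: Proof of Theorem 2

Order the blocks $K_1,\dots,K_r$ so that every edge between distinct blocks goes from a later block to an earlier one. Put $\delta=\varepsilon/(2r)$. We construct networks $\mathcal G_1\subset\dots\subset\mathcal G_r$ and times $0=T_0<T_1<\dots<T_r$. The private graph of $\mathcal G_i$ is the subgraph of $H$ induced by $K_1\cup\dots\cup K_i$.

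**1) Construction of $\mathcal G_i$.** Let $T=T_{i-1}$, and let $N\ge\max(T+1,4p)$ be chosen below. Add to $\mathcal G_{i-1}$:

- the private nodes of $K_i$;
- two curious nodes $g_i,h_i$ with initial state $R$;
- neutral nodes $a_i$, $x_i$, $b_{i,1},\dots,b_{i,N}$ and $a_{i-1,1},\dots,a_{i-1,T}$.

The port lists are
$$
\begin{aligned}
&g_i:(b_{i,1},\dots,b_{i,N},h_i,x_i,g_{i-1}),\\
&h_i:(a_i),\qquad a_i:(g_i),\qquad b_{i,t}:(g_i),\\
&x_i:(g_i,\text{ then all nodes of }K_i),\\
&a_{i-1,t}:(g_i,g_{i-1}).
\end{aligned}
$$
The only old list that changes is that of $h_{i-1}$, which becomes
$$
h_{i-1}:(a_{i-1},a_{i-1,1},\dots,a_{i-1,T}).
$$
For $i=1$, omit everything with index $i-1$.

Each $w\in K_i$ has $N$ ports. The first ones lead to its out-neighbors in $K_i$, and we call the rest *outer*. For each out-neighbor of $w$ in an earlier block, one outer port, called *special*, leads to that node. The other outer ports lead to distinct nodes $b_{i,t}$.

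Every new node reaches $g_i$ and is reachable from $g_i$ or $h_{i-1}$. For $i\ge2$, the path $h_{i-1}\to a_{i-1,1}\to g_i\to g_{i-1}$ joins the old and new parts. Thus $\mathcal G_i$ is strongly connected. No curious node is adjacent to a private one, so (a) holds for $\mathcal G_r$.

**2) Choice of the special ports.** If $\gamma>0$, there are no edges between blocks and no special ports, so any admissible $N$ will do. The same is true for $i=1$. Suppose now that $\gamma=0$ and $i\ge2$.

During steps $0,\dots,T$ of $\mathcal G_i$, node $g_i$ transmits at most $T+1\le N$ times, and hence only to nodes $b_{i,t}$. So $x_i$ receives nothing and sends nothing to $K_i$. During these steps the nodes of $K_i$ hear only from one another. Their behavior depends on their initial states and random choices, but not on where their outer ports lead.

For $w\in K_i$, let $\pi_w(t)$ be the probability that $w$ uses port $t$ during these steps, summed over all initial states in $\{-R,\dots,R\}^{K_i}$. Then
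$$
\sum_t\pi_w(t)\le(2R+1)^p(T+1)\beta(N).
$$
Therefore at most $N/2$ ports have $\pi_w(t)>\eta$, where
$$
\eta=2(2R+1)^p(T+1)\,\beta(N)/N .
$$
At least $N/2-p\ge p$ outer ports have $\pi_w(t)\le\eta$. Choose the special ports among them.

Since $\beta\ge1$ and $\gamma=0$, there are arbitrarily large $N$ with $p^2\eta\le\delta$. Fix one. Let $F_i$ be the event that, in $\mathcal G_i$, a special port of $K_i$ is used during steps $0,\dots,T$. There are at most $p^2$ such ports, so $\Pr(F_i)\le\delta$ for all admissible initial states.

**3) $\mathcal G_i$ imitates $\mathcal G_{i-1}$.** Run all the networks with the same initial states and the same random choices at common nodes. Let $i\ge2$. We claim that, outside $F_i$, every node of $\mathcal G_{i-1}$ other than $a_{i-1}$ receives the same pairs in both networks through step $T$.

The special edges and the edge $g_i\to g_{i-1}$ are unused during these steps. It remains to examine the route from $h_{i-1}$ to $g_{i-1}$. The masses sent by $h_{i-1}$ form a nondecreasing sequence starting at $(R,1)$. Each is therefore $\succeq$ the initial threshold of every neutral node.

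In $\mathcal G_{i-1}$, node $a_{i-1}$ forwards each of these masses to $g_{i-1}$, unchanged and one step later. In $\mathcal G_i$, it does so for the first one. For $1\le t\le T$, mass number $t+1$ goes to $a_{i-1,t}$. That node sent its own mass on port 0 at step 0 and has received nothing else. It therefore forwards the mass on port 1 to $g_{i-1}$, also unchanged and one step later.

Node $h_{i-1}$ sends at most $T+1$ masses through step $T$, and the nominal node $g_{i-1}$ ignores which edge a pair arrives on. The claim follows by induction on the step.

**4) Recovery of the sums.** There are finitely many admissible initial states in $\mathcal G_i$. By compatibility, we can choose $T_i>T_{i-1}$ so that, for each of them, the estimate of $g_1$ at step $T_i$ in $\mathcal G_i$ is the average of $\mathcal G_i$ with probability at least $1-\delta$.

With probability at least $1-2r\delta=1-\varepsilon$, all these estimates are correct and no $F_i$ occurs. Let $n_i$ be the size of $\mathcal G_i$, and let $q[k]$ be the estimate of $g_1$ in the final network $\mathcal G_r$. Applying part 3 to $\mathcal G_r,\dots,\mathcal G_{i+1}$ shows that $S_i=n_i\,q[T_i]$ is the sum of the initial states of $\mathcal G_i$.

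At step 0, node $g_i$ receives exactly the initial masses of the neutral nodes added at stage $i$. Let $Y_i$ be the sum of their numerators. With $S_0=0$,
$$
\sum_{v_j\in K_i}y_j[0]=S_i-S_{i-1}-Y_i-2R .
$$
The curious nodes know every term on the right. ∎

## Appendix C: Proof of Theorem 3

The algorithm is single-port by construction.

The initial configuration is regular. Masks, check values, releases and commitments add only pairs $\succeq0$ to masses. A nominal node never sends a pair with $z=0$. Neither does a committed node: its mass has $z\ge1$ until its next transmission, and its threshold has $z\ge1$ afterwards. Hence every transmitted mass is added to the mass of its recipient, and the configuration stays regular.

Let $\Sigma=\sum_j\mu_j$. Every operation preserves the identity
$$
\Sigma+\sum_{v_j\text{ waiting}}(\omega_j,1)=\Big(\sum_jy_j[0],\,n\Big). \tag{2}
$$
Once no node is waiting, (2) and Lemma 1(a) show that all estimates eventually equal $\overline y$. It remains to show that all waiting nodes commit almost surely.

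Consider a frame $s\ge\tau$. Since $s\ge n$, no masks are sent, all waiting nodes are ready, and $n!$ divides $Q_s$. Before the summation steps, the numerator of $\Sigma$ increases by the releases and by the check values sent to nodes that are not waiting. In the sum of (1) over waiting nodes, check values between waiting nodes cancel. The increase is therefore congruent to
$$
\sum_{v_j\text{ waiting}}\rho_j\pmod{Q_s}. \tag{3}
$$

Fix a waiting node $v_j$. Let $E_s$ be the event that $v_j$ is the only tester in frame $s$ and that, after the releases, the numerator of $\Sigma$ is congruent to $1$ modulo $n!$. By (3), given any earlier history in which $v_j$ is still waiting, $E_s$ has probability at least $\kappa=2^{-n}/n!$. On $E_s$, Lemma 1(b) gives $\theta_j=\Sigma$ at the end of the summation steps.

Suppose that $E_s$ occurs, that nobody commits at the end of frame $s$, and that $E_{s+1}$ occurs. In frame $s+1$, the quantity $\Delta_j$ then equals the increase of the numerator of $\Sigma$. By (3), this is congruent to $\rho_j$, so $v_j$ commits.

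Thus, from frame $\tau$ on and while some node is waiting, every two consecutive frames contain a commitment with conditional probability at least $\kappa^2$. There are at most $n$ waiting nodes, so almost surely all of them commit. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

**Theorem 4.** Choose a spanning tree of each strong component of $H$, ignoring directions. Since $y-y'$ sums to zero on each component, there are integers $f_e$, supported on the tree edges, such that
$$
\sum_{e\text{ into }v_j}f_e-\sum_{e\text{ out of }v_j}f_e=y_j-y_j'\qquad(v_j\in\mathcal V_p). \tag{4}
$$
Indeed, delete $e$ from its tree and let $f_e$ be the sum of $y-y'$ over the part containing the head of $e$. In particular, $|f_e|\le\|y-y'\|_1$.

Draw all random choices in advance. Couple the executions from $y$ and $y'$ by using the same choices, except that the mask $u_e$ on a tree edge becomes $u_e'=(u_e+f_e)\bmod M$ in the second execution. Both executions have the correct distribution.

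Let $\mathcal E$ be the event that $u'_e=u_e+f_e$ on every tree edge and that no component commits early in the first execution. By Lemma 2, the probability that $\mathcal E$ fails is at most
$$
\sum_e\frac{|f_e|}M+\frac pM\le\frac{p\,(1+\|y-y'\|_1)}M .
$$

We show by induction on time that, on $\mathcal E$, the executions differ only in the reserves of private nodes and in the masks on tree edges. Such a difference could spread in only two ways.

First, a tree mask could be added to a mass. But the mask on an edge of a component $K$ is sent in a frame $s\le D_K$. Both endpoints are then still waiting, so it changes only their reserves.

Second, a reserve is added to a mass at a commitment. When $v_j\in K$ commits, all masks inside $K$ have been delivered. By (4), its reserves in the two executions differ by
$$
y_j'-y_j+\sum_{e\text{ into }v_j}f_e-\sum_{e\text{ out of }v_j}f_e=0 .
$$

This completes the induction. On $\mathcal E$ the two views coincide for all time, which proves the bound. ∎

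**Proposition 1.** Let $B=\lceil1/\gamma\rceil$, so that $B\beta(d)\ge d$ for all $d$. A node initializes as in Algorithm A and treats steps $0,\dots,B-1$ as masking steps. During these steps it sends one mask on each port, using at most $\beta(\mathcal D_j^+)$ ports per step. It then commits.

Regularity and (2) hold as in Appendix C, so Lemma 1(a) gives compatibility. Every mask between private nodes is delivered before any commitment. The coupling above therefore applies with spanning trees of the weak components, and there is no term for early commitment. ∎

## Appendix E: Proof of Proposition 2

Put $N=3^k$ and $N_0=(N+1)/2$. Since $k$ is even, $N_0$ is odd. By assumption, $L_j+1\le N_0$ for every private node.

The curious nodes are $f,f',c_1,\dots,c_k$, and they are nominal. Node $c_1$ has initial state 1 and the other curious nodes have initial state 0. The private nodes are $v_0,\dots,v_{2k+1}$. With $c_{k+1}=v_{2k+2}=v_0$, the port lists are
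$$
\begin{aligned}
&f:(c_1,v_1),\qquad f':(f),\\
&c_i:(f,f',c_{i+1})\quad(1\le i\le k),\\
&v_0:(f,v_1,f'),\qquad v_1:(f,v_2),\\
&v_i:(f,f',v_{i+1})\quad(2\le i\le2k+1).
\end{aligned}
$$
The network is strongly connected, and its private graph is a directed cycle.

At step 0, every node other than $f$ transmits to $f$. In particular, the curious nodes see the initial numerator $\widetilde y_0$ of $v_0$. The mass $(0,1)$ of $f$ is stored at $c_1$, whose threshold is $(1,1)$.

From then on a single mass moves, which we call the token. It has $z\ge n-1$ and never decreases, so it triggers every node that it visits. At its $t$-th visit to a node, it leaves on port $t$ modulo the out-degree. In particular, $f$ sends it alternately to $v_1$ and $c_1$, starting with $v_1$.

A node with list $(f,f',\cdot)$ uses its last port at visits $2,5,8,\dots$. By induction on $\ell$, a chain of $\ell$ such nodes lets the token through for the $t$-th time at entry number
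$$
(3^\ell+1)/2+(t-1)3^\ell . \tag{5}
$$

Consider the execution before the edge $v_{2k+1}\to v_0$ is first used. By (5), the $t$-th visit to $v_0$ follows entry number $N_0+(t-1)N$ into $c_1$. By then, $f$ has sent the token to $v_1$ equally often.

Up to the $N_0$-th visit to $v_0$, node $v_1$ is therefore visited at most $2N_0+(N_0-1)N\le2N_0^2$ times. So $v_2$ is visited at most $N_0^2$ times, and $N_0^2<(N^2+1)/2$. By (5) with $\ell=2k$, the edge $v_{2k+1}\to v_0$ has not yet been used. The first $N_0$ visits to $v_0$ thus all come from the curious node $c_k$.

At such a visit, $v_0$ sends the token to $f$ or $f'$, unless the visit number has the form $3i+1$. In that case the token goes to $v_1$, for which it is visit number
$$
(N_0+3iN)+(i+1)=N_0+1+i(3N+1).
$$
This number is even and exceeds $N_0$. Hence $v_1$ adds no offset and sends the token to $f$.

In every case, the difference between the numerator leaving $c_k$ and the numerator next received by a curious node is the offset added by $v_0$. The first $N_0$ visits include all offsets of $v_0$. Adding these $N_0$ differences to $\widetilde y_0$ gives its initial state. ∎
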